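# Finite and Cluster-Free Branch-and-Bound with Linear Programming Relaxations for Polynomial Programs Having Rational Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali (1998) proved asymptotic convergence of a branch-and-bound algorithm, based on the *Reformulation-Linearization Technique (RLT)*, for polynomial programs having positive rational exponents and bounded nonnegative variables. We strengthen the linear programming relaxations by means of stationarity equations and obtain bounds that need no regularity assumption. The number of active nodes is at most a constant depending only on the numbers of variables and constraints and on the degree after clearing the denominators of the exponents. In exact arithmetic, bisection reduces infeasibility and objective excess geometrically, and an eigenvalue-based branching rule solves the problem exactly within a number of nodes depending on the same three parameters. Given a scaled tolerance $\varepsilon\in(0,1)$ on the objective and constraints, a second variant needs $(nT\log(2n/\varepsilon))^{O(n)}$ nodes for $n$ variables and $T$ terms, whatever the exponents. For rational data and fixed $n$, it runs in polynomial time. The original relaxations can require on the order of $\varepsilon^{-(n-1)/2}$ nodes.

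**Key words:** Polynomial programs, Signomial programs, Reformulation-Linearization Technique (RLT), Cluster problem, Finite convergence.

## 1. Introduction

The subject of this paper is the problem

$$\textbf{PP}(\Omega):\quad \text{Minimize}\ \{\phi_0(x):\ \phi_i(x)\le\beta_i\ \text{ for } i=1,\dots,m,\ \ x\in\Omega\},\tag{1}$$

where $\Omega=\{x:\ell_j\le x_j\le u_j,\ j=1,\dots,n\}$, $0\le \ell_j<u_j<\infty$, and

$$\phi_i(x)=\sum_{t\in T_i}\alpha_{it}\prod_{j\in J_{it}}x_j^{\gamma_{itj}}\qquad(i=0,\dots,m).$$

The coefficients $\alpha_{it}$ are nonzero reals and the exponents are positive rationals. Each $T_i$ is nonempty, each variable occurs in some term, and $T=\sum_i|T_i|$. With $\beta_0=0$, we scale the functions by putting

$$M_i=|\beta_i|+\sum_{t\in T_i}|\alpha_{it}|\prod_{j\in J_{it}}u_j^{\gamma_{itj}},\qquad F_i=(\phi_i-\beta_i)/M_i.\tag{2}$$

Let $F^*$ be the minimum of $F_0$ over the feasible set, or $\infty$ if that set is empty. A point $x\in\Omega$ is called *$\varepsilon$-optimal* if $F_0(x)\le F^*+\varepsilon$ and $F_i(x)\le\varepsilon$ for all $i\ge1$.

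Sherali (1998) extended the RLT algorithm of Sherali and Tuncbilek (1992) to this problem. His Theorem 1 concerns a run with zero tolerance. Either the run stops at an optimum, or, along each infinite branch of the tree, all accumulation points of the relaxation solutions are optimal. The theorem gives no rate. Later work on RLT filtered the constraints while preserving this kind of convergence (Dalkiran and Sherali, 2013; see also Barros-González et al., 2026).

A main obstacle to fast convergence is the *cluster problem*, the accumulation of unfathomed boxes near the optimal set (Du and Kearfott, 1994; Wechsung et al., 2014; Kannan and Barton, 2017). These analyses avoid clustering under growth conditions at the minimizers, with constants that depend on the instance. Finite branch-and-bound algorithms are known for special classes, such as separable concave programs (Shectman and Sahinidis, 1998) and quadratic programs over polytopes (Burer and Vandenbussche, 2008). For integer exponents, Mohammadi and Peet (2016) use logarithmically many bisections, given sufficiently accurate semidefinite bounds. Ahmadi et al. (2026) keep the semidefinite blocks of fixed size and refine a partition.

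Outside branch-and-bound, there are convergent hierarchies for signomial programs (Chandrasekaran and Shah, 2016; Dressler and Murray, 2022). The critical point method (see Basu et al., 2006) solves PP(Ω) exactly once the denominators of the exponents are cleared. Its cost is a power of the resulting degree, which can be exponential in the input length even when $n=1$. Pébay et al. (2009) avoid this dependence when optimizing a single function with $n+2$ terms over the positive orthant.

We retain linear programming bounds and rectangular partitions, change the relaxation, and prove the following.

1. The number of active nodes is bounded independently of the tolerance, the coefficients and Ω. Bisection converges geometrically, and a rule that uses eigenvalues always terminates finitely, even with zero tolerance (Theorem 1, in exact real arithmetic).
2. For $0<\varepsilon<1$, at most $(12nT\lceil\log_2(20n/\varepsilon)\rceil)^{2n+2}$ nodes suffice to find an $\varepsilon$-optimal point or prove infeasibility, independently of the exponents. For rational data and fixed $n$, this takes polynomial time, with the exponents and $\varepsilon$ written in binary (Theorem 2).

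The minimizers need not be isolated, and no constraint qualification is required. We know of no earlier guarantees of this kind for branch-and-bound with linear programming bounds, even for integer exponents.

Several ingredients are borrowed. The perturbed equations and the passage to their limit come from the critical point method (Canny, 1990; Basu et al., 2006; see also Hanzon and Jibetean, 2003). Jibetean and Laurent (2005) and Nie et al. (2006) add gradient equations to semidefinite relaxations. Piecewise polynomial approximation of exponentials is classical, and Dumitrescu et al. (2014) use it in optimization. The new step is Lemma 4, which shows that the RLT relaxation can be feasible only on boxes containing one of boundedly many points. It extends the one-circle theorem of univariate root isolation (see Krandick and Mehlhorn, 2006).

Section 2 constructs the relaxations, and Section 3 states the algorithm and proves the two theorems. Section 4 gives lower bounds, and Section 5 concludes.

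## 2. A reformulation-linearization technique with stationarity equations

Fix $0\le\varepsilon<1$ and let $\theta=\varepsilon/5$. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. Note that $\|pq\|\le\|p\|\,\|q\|$.

### Reformulation phase

**Step I (integer exponents).** A *cover* of degree $\delta\ge1$ consists of $K$ *cells*. Each cell has a map $\xi:[-1,1]^n\to\Omega$ and polynomials $p_0,\dots,p_m$ in $z_1,\dots,z_n$, of degree at most $\delta$ and with $\|p_i\|\le1$. We require that, in every cell,

$$|F_i(\xi(z))-p_i(z)|\le\theta\quad\text{for all } i \text{ and all } z\in[-1,1]^n.\tag{3a}$$

We also require that, for every $x\in\Omega$, some cell and some $z\in[-1,1]^n$ satisfy

$$|F_i(x)-p_i(z)|\le\theta\quad\text{for all } i.\tag{3b}$$

The maps $\xi$ below act monotonically on each coordinate, so a box in $z$ corresponds to a hyperrectangle in $x$.

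LEMMA 1. *(a) Let $q$ be a common denominator of the exponents. There is a cover with $K=1$ and $\delta=q\max_{i,t}\sum_j\gamma_{itj}$ that is valid for every $\theta\ge0$.*

*(b) Let $\varepsilon>0$ and $\kappa=\lceil\log_2(20n/\varepsilon)\rceil$. For arbitrary positive real exponents, there is a cover with $K\le(3\kappa T)^n$ and $\delta=n\kappa$ in which the errors in (3) are at most $\theta/2$.*

*Proof.* By (2), $F_i$ is a combination of $1$ and the products $\prod_j(x_j/u_j)^{\gamma_{itj}}$, with coefficients whose absolute values sum to $1$.

(a) Take $\xi_j(z)=u_j(c_j+h_jz_j)^q$, where $c_j+h_j=1$ and $c_j-h_j=(\ell_j/u_j)^{1/q}$. This map is onto Ω, and $\|c_j+h_jz_j\|=1$. Hence $p_i=F_i\circ\xi$ has the required properties.

(b) Fix $j$ and put $y=\ln(u_j/x_j)$, so that $(x_j/u_j)^\gamma=e^{-\gamma y}$. Choose a finite $Y_j>0$ in the range of $y$ such that replacing any larger value of $y$ by $Y_j$ changes $e^{-\gamma y}$ by at most $2^{-\kappa}$, for each exponent $\gamma$ of $x_j$.

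For each such $\gamma$, mark all powers $2^k$, $k\in\mathbb Z$, from the largest with $\gamma2^k\le2^{-\kappa}$ to the smallest with $\gamma2^k\ge\kappa$. There are fewer than $\kappa+3+\log_2\kappa\le3\kappa$ of them. The marks therefore divide $[0,Y_j]$ into at most $3\kappa T$ intervals.

For any such interval $[a,b]$ and any $\gamma$, we have $\gamma b\le2^{-\kappa}$, or $\gamma a\ge\kappa$, or $b\le2a$. In the first two cases, approximate $e^{-\gamma y}$ by $1$ and by $0$, respectively. Write $y=c+hz_j$, with $c=(a+b)/2$ and $h=(b-a)/2$. In the third case $h\le c/3$, so the coefficient of $z_j^k$ in $e^{-\gamma y}$ has absolute value

$$e^{-\gamma c}\frac{(\gamma h)^k}{k!}\le3^{-k}e^{-\gamma c}\frac{(\gamma c)^k}{k!}.$$

Truncation at degree $\kappa$ thus has error at most $3^{-\kappa}$ and norm at most $e^{-\gamma c+\gamma h}\le1$.

A cell is a choice of one interval for each variable, with $\xi_j(z)=u_je^{-(c+hz_j)}$. Substituting the approximations into $F_i$ gives $p_i$. All factors lie in $[-1,1]$, so the error is at most $n2^{-\kappa}$ in (3a) and at most $2n2^{-\kappa}\le\theta/2$ in (3b). □

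**Step II (stationarity equations, for $\theta>0$).** In each cell, introduce a variable $z_0$ for the objective level. From now on $z=(z_0,\dots,z_n)$, and $\xi$ and the $p_i$ ignore $z_0$. Define the slacks

$$s_0=2z_0-p_0,\qquad s_i=3\theta-p_i\quad(i\ge1).$$

With $D=2(m+1)\delta+2n$ and $\eta=\theta^{m+1}(\theta/\delta)^n/(n+2)$, let

$$S=\prod_{i=0}^ms_i\prod_{j=1}^n(1-z_j^2),\qquad H=S-\eta\Big(1+\sum_{j=0}^nz_j^D\Big).\tag{4}$$

The *stationarity equations* are $G_0=\dots=G_n=0$, where

$$G_j=-\frac1{\eta D}\frac{\partial H}{\partial z_j}\quad(j\ge1),\qquad G_0=-\frac H\eta-\sum_{j=1}^nz_jG_j.\tag{5}$$

Since $\deg S<D$, these polynomials have the form

$$G_j=z_j^{D_j}+(\text{terms of total degree less than }D_j),\tag{6}$$

with $D_0=D$ and $D_j=D-1$ for $j\ge1$.

We use the following standard facts about any real system of the form (6) with all $D_j\ge1$ (Cox et al., 2005, Chapters 1, 2 and 4). Let $I$ be the ideal it generates, let $V$ be its set of complex zeros, and let $N=\prod_jD_j$.

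- The $G_j$ form a Gröbner basis, because their leading monomials are pairwise coprime. Every polynomial thus has a unique *remainder* modulo $I$ in the span of the $N$ monomials $z^\mu$ with $\mu_j<D_j$ for all $j$.
- Over $\mathbb C$, the quotient algebra is the product of local algebras at the points $\zeta\in V$. Their dimensions $d_\zeta$ satisfy $\sum_\zeta d_\zeta=N$ and $d_{\bar\zeta}=d_\zeta$. In particular, $|V|\le N$.
- The eigenvalues of multiplication by $z_j$ on the quotient are the numbers $\zeta_j$, $\zeta\in V$.

**Step III (only for $\varepsilon=0$).** Take the cover of Lemma 1(a) and perform Step II with $\theta$ as a parameter. The coefficients in (5) are Laurent polynomials in $\theta$, and computing remainders by (6) needs no division. The characteristic polynomial $\chi_j(y;\theta)$ of multiplication by $z_j$ is therefore a nonzero Laurent polynomial in $\theta$, with coefficients in $\mathbb R[y]$.

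Let $\chi_j^0(y)\ne0$ be the coefficient of the lowest power of $\theta$. Replace $G_j$ by the monic square-free part of $\chi_j^0(z_j)$, and set $\theta=0$ in the slacks. If some $G_j$ is constant, Lemma 2 shows that PP(Ω) is infeasible, and we stop. Otherwise (6) holds again, and $D_j$, $I$, $V$ and $N$ refer to the new system. Thus

$$N\le D^{n+1}\ \text{ if }\varepsilon>0,\qquad N\le D^{(n+1)^2}\ \text{ if }\varepsilon=0.\tag{7}$$

LEMMA 2. *If PP(Ω) is feasible, then some cell has a point $z^\circ\in[-1,1]^{n+1}$ with*

$$G_j(z^\circ)=0\ \ \forall j,\qquad s_i(z^\circ)\ge0\ \ \forall i,\qquad 2z_0^\circ-3\theta\le F^*.\tag{8}$$

*Proof.* Suppose first that $\theta>0$. Apply (3b) to an optimal solution, obtaining a cell and a point $z$. Put $z'_j=(1-\theta/\delta)z_j$ for $j\ge1$, and $z'_0=(F^*+3\theta)/2\in(-1,1)$. This shrinking changes each $p_i$ by at most $\theta$. Hence $s_i(z')\ge\theta$ for all $i$, and $1-(z'_j)^2\ge\theta/\delta$ for $j\ge1$. It follows that $S(z')\ge(n+2)\eta$ and $H(z')\ge0$.

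Let $z^\circ$ minimize $z_0$ over the compact set

$$Z=\{z\in[-1,1]^{n+1}:\ H(z)\ge0,\ s_i(z)\ge0\ \forall i\}.$$

As $z'\in Z$, the inequalities in (8) hold. Since $D$ is even, $S\ge\eta$ on $Z$, so all factors of $S$ are positive there. Also $-1/2\le z^\circ_0<1$. Hence only the constraint $H\ge0$ can be active at $z^\circ$.

If $H(z^\circ)>0$, we could decrease $z_0$ within $Z$. If $\partial H/\partial z_j\ne0$ at $z^\circ$ for some $j\ge1$, we could move $z_j$ to make $H$ positive and then decrease $z_0$. Both contradict minimality, so all the polynomials (5) vanish at $z^\circ$.

For $\varepsilon=0$, the points $z^\circ(\theta)$ just found for small $\theta>0$ satisfy $\chi_j(z_j^\circ(\theta);\theta)=0$. Divide by the lowest power of $\theta$, and let $\theta\to0$ along a sequence for which $z^\circ(\theta)$ converges. The limit is a zero of every $\chi_j^0(z_j)$ and satisfies (8) with $\theta=0$. □

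### Linearization phase

For a polynomial $g$, let $[g]_L$ be obtained by taking the remainder of $g$ modulo $I$ and replacing each monomial $z^\mu$ by a variable $X_\mu$, with $X_0=1$. This map is linear, $[1]_L=1$, and $[g]_L=0$ for $g\in I$.

Let $B\subseteq[-1,1]^{n+1}$ be a box with center $c$ and half-widths $w_j>0$. Put $v_j=(z_j-c_j)/w_j$ and $w=\max_jw_j$. The *bound factors* of $B$ are the polynomials $1\pm v_j$. Allowing repeated factors in products, we define

$$\textbf{LP}(B):\quad\text{Minimize}\ \ 2[z_0]_L-3\theta\tag{9a}$$

$$\text{subject to}\quad[s_i]_L\ge0\quad(i=0,\dots,m),\tag{9b}$$

$$[P]_L\ge0\quad\text{for all products }P\text{ of at most }\delta\text{ bound factors},\tag{9c}$$

$$[P]_L\ge0\quad\text{for all products }P\text{ of at most }N\text{ bound factors}.\tag{9d}$$

For a feasible solution, put $\hat z_j=[z_j]_L$ and $\hat x=\xi(\hat z)$. By (9c), $\hat z\in B$, so a feasible LP($B$) attains its minimum. We denote this minimum by $LB(B)$, and set $LB(B)=\infty$ if LP($B$) is infeasible.

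The next lemma collects the usual properties of RLT. Its last assertion adapts a lemma of Sherali and Tuncbilek (1992).

LEMMA 3. *(a) If $B$ contains a point satisfying (8), then $LB(B)\le F^*$.*

*(b) Every solution of (9c) satisfies $|[p_i]_L-p_i(\hat z)|\le2\delta w$ for all $i$. If $\hat z$ is a vertex of $B$, then $[p_i]_L=p_i(\hat z)$.*

*Proof.* (a) The choice $X_\mu=(z^\circ)^\mu$ gives $[g]_L=g(z^\circ)$ for every $g$.

(b) Let $1\le|\mu|\le\delta$. Write each factor $v_j$ of $v^\mu$ as $\frac12\{(1+v_j)-(1-v_j)\}$, and write $1$ as the corresponding product of the factors $\frac12\{(1+v_j)+(1-v_j)\}$. Expanding shows that $1\pm v^\mu$ are nonnegative combinations of the products in (9c). Hence $|[v^\mu]_L|\le1$.

As a polynomial in $v$, the nonconstant part of $z^\mu$ has norm

$$\prod_j(|c_j|+w_j)^{\mu_j}-\prod_j|c_j|^{\mu_j}\le\delta w,$$

because $|c_j|+w_j\le1$. Therefore both $[p_i]_L$ and $p_i(\hat z)$ lie within $\delta w$ of $p_i(c)$.

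If $\hat z$ is a vertex, then for each $j$ one factor $f_j=1\pm v_j$ has $[f_j]_L=0$. Consider all products $P$ of $\delta-1$ bound factors. Some combination of them with strictly positive weights equals $1$, and each $[f_jP]_L$ is nonnegative, so each $[f_jP]_L$ is zero. These products span the polynomials of degree at most $\delta-1$. Finally, $p_i-p_i(\hat z)=\sum_jf_jg_j$ with $\deg g_j\le\delta-1$, which gives the claim. □

LEMMA 4. *Let $h_1,\dots,h_r$ be real polynomials such that $\max_k|h_k(\zeta)|>1$ for every $\zeta\in V$. Then no $X$ satisfies $[P]_L\ge0$ for all products $P$ of $N$ factors taken from $1\pm h_1,\dots,1\pm h_r$. In particular, if LP($B$) is feasible, then $B$ contains $\operatorname{Re}\zeta$ for some $\zeta\in V$.*

*Proof.* We first recall the one-circle theorem. If a real univariate polynomial $g$ of degree $d$ has $g(0)=1$ and no root in the closed unit disk, then

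$$g(y)=\sum_{l=0}^d\lambda_l(1+y)^l(1-y)^{d-l}\quad\text{with all }\lambda_l>0.\tag{10}$$

Indeed, $g$ is a product of factors of the following two kinds, where $|\omega|<1$ and $\omega$ is real in the first:

$$1-\omega y=\tfrac12(1-\omega)(1+y)+\tfrac12(1+\omega)(1-y),$$

$$(1-\omega y)(1-\bar\omega y)=\tfrac14|1-\omega|^2(1+y)^2+\tfrac12(1-|\omega|^2)(1+y)(1-y)+\tfrac14|1+\omega|^2(1-y)^2.$$

Now assign each $\zeta\in V$ to the first index $k$ with $|h_k(\zeta)|>1$, and put

$$g_k(y)=\prod_{\zeta\text{ assigned to }k}\big(1-y/h_k(\zeta)\big)^{d_\zeta}.$$

Conjugate zeros receive the same index, so $g_k$ is real and (10) applies to it. The degrees $N_k$ of the $g_k$ sum to $N$.

In the local algebra at a zero $\zeta$ assigned to $k$, the element $1-h_k/h_k(\zeta)$ is nilpotent, so its $d_\zeta$-th power is zero. Thus $\prod_kg_k(h_k)$ vanishes in every local algebra, and its linearization is zero.

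By (10), this linearization is a combination, with strictly positive weights, of all the quantities

$$\Big[\prod_k(1+h_k)^{l_k}(1-h_k)^{N_k-l_k}\Big]_L,\qquad0\le l_k\le N_k.$$

If they were all nonnegative, they would all vanish. But their combination with weights $\prod_k\binom{N_k}{l_k}$ equals $[2^N]_L=2^N$, a contradiction.

For the last assertion, take the $h_k$ to be $v_0,\dots,v_n$. If $\operatorname{Re}\zeta\notin B$, then $|v_j(\zeta)|\ge|\operatorname{Re}v_j(\zeta)|>1$ for some $j$. □

REMARK 1. The lemma needs no lower bound on the distance from $B$ to the zeros, and it allows multiple zeros. This is why no condition number appears in our results.

## 3. A branch-and-bound algorithm

Each node consists of a cell and a box $B\subseteq[-1,1]^{n+1}$. A node is partitioned by splitting one edge of $B$ at an interior point, so all edges keep positive length.

### Branching rules

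**Rule (A).** Bisect a longest edge, breaking ties by the least index.

**Rule (B).** Split a longest edge, say the $j$-th, at the point of its middle half nearest to $\hat z_j$.

**Rule (C).** In each cell, let $R_j$ be the set of real parts of the eigenvalues of multiplication by $z_j$. Fix $\rho>0$ smaller than every distance between distinct members of the same $R_j$, with $\rho\le\theta/\delta$ if $\varepsilon>0$. The *cut points* for $z_j$ are $r-\rho$, $r$ and $r+\rho$, for $r\in R_j$. Take the first edge having cut points in its interior, and split it at a median one of these. We show below that every active node has such an edge.

Rules (A) and (B) require no knowledge of the zeros.

### Algorithmic statement

**Step 0: Initialization.** Perform the reformulation phase and set $U=\infty$. For each cell, create an active node with $B=[-1,1]^{n+1}$. Go to Step 2.

**Step 1: Partitioning step.** Replace the selected node by its two children under the chosen rule. Each execution of this step is one *stage*.

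**Step 2: Bounding step.** Solve LP($B$) at each new node. If the solution has $p_i(\hat z)\le4\theta$ for all $i\ge1$ and $p_0(\hat z)+\theta<U$, make $\hat x$ the incumbent and set $U=p_0(\hat z)+\theta$.

**Step 3: Fathoming step.** Discard every node whose relaxation is infeasible or has $LB(B)+\varepsilon\ge U$. The remaining nodes are *active*. If there are none, stop.

**Step 4: Node selection step.** Choose an active node with least $LB(B)$ and go to Step 1.

For $0<\tau<1$, define

$$W=2^{n+1}KN,\qquad\Delta(\tau)=3(n+1)\lceil\log_2(2\delta/\tau)\rceil.\tag{11}$$

THEOREM 1 (Convergence result). *Run the algorithm in exact real arithmetic with $0\le\varepsilon<1$, using the cover of Lemma 1(a) if $\varepsilon=0$. If it stops with an incumbent, that point is $\varepsilon$-optimal. If it stops without one, PP(Ω) is infeasible. Moreover:*

*(a) After each fathoming step, at most $W$ nodes are active.*

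*(b) Under Rule (A) or (B) with $\varepsilon>0$, the algorithm stops within $W\Delta(\theta)$ stages. Under these rules with $\varepsilon=0$, for every $\tau\in(0,1)$, the point $\hat x$ of the selected node is $\tau$-optimal at all but at most $W\Delta(\tau)$ stages.*

*(c) Under Rule (C), the algorithm stops within $W(n+1)\lceil\log_2(3N+1)\rceil$ stages, even when $\varepsilon=0$.*

*With the cover of Lemma 1(a), the bounds in (a) and (c) are at most a function of $n$, $m$ and $\delta$ alone.*

*Proof.* By (3a), an incumbent satisfies $F_i\le5\theta=\varepsilon$ for $i\ge1$, and $F_0\le U$. Suppose that PP(Ω) is feasible and the algorithm stops. Some leaf contains the point $z^\circ$ of Lemma 2, and its bound is at most $F^*$ by Lemma 3(a). This leaf was fathomed, so $U\le F^*+\varepsilon$. Hence an incumbent exists and is $\varepsilon$-optimal. If PP(Ω) is infeasible, any incumbent is $\varepsilon$-optimal by definition.

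Next, a node is fathomed immediately if its relaxation solution satisfies

$$|[p_i]_L-p_i(\hat z)|\le\theta\quad\text{for all }i.\tag{12}$$

Indeed, (9b) then gives $p_i(\hat z)\le4\theta$ for $i\ge1$. After Step 2 we therefore have

$$U\le p_0(\hat z)+\theta\le2[z_0]_L+2\theta=LB(B)+\varepsilon.$$

**Part (a).** Consider any family of nodes in which none is an ancestor of another. Within a cell, their boxes have disjoint interiors, so a given point lies in at most $2^{n+1}$ of them. By Lemma 4, each box with a feasible relaxation contains one of at most $N$ points. The family thus has at most $W$ members with feasible relaxations.

This proves (a). It also shows that *at most $W$ nodes of any given depth are ever partitioned*.

**Part (b).** Along any branch, $n+1$ consecutive splits reduce $w$ to at most $3/4$ of its initial value $w'$. To see this, note that while some half-width exceeds $3w'/4$, an edge of this kind is split, and its half-width falls to at most $3w'/4$. Since $(3/4)^3<1/2$, every node of depth at least $\Delta(\tau)$ has $2\delta w\le\tau$.

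If $\varepsilon>0$, Lemma 3(b) and (12) show that no node of depth $\Delta(\theta)$ is partitioned. There are thus at most $W\Delta(\theta)$ stages.

Now let $\varepsilon=0$. The selected node always has $LB(B)\le F^*$. This is trivial if $F^*=\infty$. If the leaf containing $z^\circ$ is active, it follows from Step 4. If that leaf has been fathomed, it follows from $LB(B)<U\le F^*$.

At all but $W\Delta(\tau)$ stages, the selected node has depth at least $\Delta(\tau)$. At such a stage, (9b) and Lemma 3(b) give $F_i(\hat x)=p_i(\hat z)\le\tau$ for $i\ge1$, and $F_0(\hat x)\le LB(B)+\tau\le F^*+\tau$.

**Part (c).** Each variable has at most $3N$ cut points. Splitting an edge with $k$ interior cut points leaves at most $\lfloor k/2\rfloor$ in either child. After at most $(n+1)\lceil\log_2(3N+1)\rceil$ splits, no edge has an interior cut point. It suffices to show that any box $B$ with this property is fathomed.

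Suppose that LP($B$) is feasible. By Lemma 4, the $j$-th edge contains some $r\in R_j$, for every $j$. Then $r$ is an endpoint, the edge has length at most $\rho$, and it contains no other member of $R_j$.

*Case (i): $\varepsilon>0$.* Here $2\delta w\le\delta\rho\le\theta$, so (12) holds.

*Case (ii): $\varepsilon=0$.* Fix $j$. By symmetry, assume that $r$ is the lower endpoint, where $v_j=-1$. Every root of $G_j$ other than $r$ has $|v_j|>1$, since either its real part lies outside the edge, or it is nonreal with real part $r$. By Lemma 4, applied to the single polynomial $v_j$, the number $r$ must itself be a root.

As $G_j$ is square-free, it is a nonzero multiple of $(1+v_j)g(v_j)$, where $g$ satisfies (10) with $d=D_j-1$. Since $[G_j]_L=0$ and $D_j\le N$, the constraints (9d) force

$$[(1+v_j)^{l+1}(1-v_j)^{d-l}]_L=0\qquad(l=0,\dots,d).$$

Summing with weights $\binom dl$ gives $[1+v_j]_L=0$. Thus $\hat z$ is a vertex of $B$, and Lemma 3(b) yields (12) with $\theta=0$.

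The last sentence of the theorem follows from $K=1$ and (7). □

REMARK 2. In an infinite run, part (b) shows that every accumulation point of the *entire* sequence of selected solutions is optimal. This recovers the conclusion of Sherali's theorem and adds a geometric rate. Under Rule (C), infinite runs do not occur.

The cover of Lemma 1(a) can have a large degree. For example, the exponent $1.852$ from pipe network design already requires $\delta\ge463$. The cover of Lemma 1(b) removes this dependence.

We can also shrink the relaxation. Let $A=nN$, let $b$ be the least integer with $2^b>(n+1)^2(2A)^n$, and, with $0^0=1$, put

$$\psi_a=\frac1{n+1}\sum_{j=0}^n\Big(\frac aA\Big)^jv_j^{\,b}\qquad(a=0,\dots,A).$$

The *reduced relaxation* replaces (9d) by

$$[(1+\psi_a)^l(1-\psi_a)^{N-l}]_L\ge0\qquad(a=0,\dots,A;\ \ l=0,\dots,N).\tag{13}$$

THEOREM 2 (Complexity result). *Let $0<\varepsilon<1$ and $\Lambda=12nT\lceil\log_2(20n/\varepsilon)\rceil$, and allow arbitrary positive real exponents. Use the cover of Lemma 1(b), the reduced relaxation and Rule (A). Then the algorithm finds an $\varepsilon$-optimal point or proves infeasibility after solving at most $\Lambda^{2n+2}$ linear programs. Each has at most $\Lambda^{n+1}$ variables and $\Lambda^{2n+2}$ constraints.*

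*If the data and $\varepsilon$ are rational, of total binary length $\mathcal L$, this can be done in $\Lambda^{O(n)}\mathcal L^{O(1)}$ bit operations. The point is then reported through rational values of $\ln(u_j/x_j)$.*

*Proof.* Since $|\psi_a|\le1$ on $B$, Lemma 3 remains valid. In proving correctness and part (b) of Theorem 1, we used (9d) only to show that at most $W$ nodes of each depth have feasible relaxations. We now derive this fact from (13).

Suppose that $\zeta\in V$ has $\max_j|v_j(\zeta)|\ge2$. We claim that $|\psi_a(\zeta)|\le1$ for at most $n$ values of $a$. Otherwise, the polynomial $\sum_jv_j(\zeta)^by^j$, of degree at most $n$, has modulus at most $n+1$ at $n+1$ points of $[0,1]$ spaced at least $1/A$ apart. The Lagrange basis polynomials for these points have norm at most $(2A)^n$. Hence $|v_j(\zeta)|^b\le(n+1)^2(2A)^n<2^b$ for all $j$, a contradiction.

If every zero has $\max_j|v_j(\zeta)|\ge2$, then one of the $nN+1$ values of $a$ therefore gives $|\psi_a|>1$ throughout $V$. Lemma 4 then shows that (13) is infeasible. A feasible relaxation thus requires a zero with $|\operatorname{Re}\zeta_j-c_j|<2w_j$ for all $j$. Under Rule (A), boxes of equal depth in a cell belong to one grid, with spacing $2w_j$ in coordinate $j$. Each zero accounts for at most $2^{n+1}$ of them, as required.

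*Sizes.* With $\kappa$ as in Lemma 1(b), we have $K\le\Lambda^n$, $D\le3n\kappa T=\Lambda/4$, and $\Delta(\theta)\le6(n+1)\kappa$. The number of nodes is at most

$$K+2W\Delta(\theta)\le K\big\{1+2^{n+2}(\Lambda/4)^{n+1}\,6(n+1)\kappa\big\}\le\Lambda^n(1+6\kappa\Lambda^{n+1})\le\Lambda^{2n+2}.$$

A relaxation has at most $N\le(\Lambda/4)^{n+1}$ variables. Its number of constraints is at most

$$m+1+(\delta+1)^{2n+2}+(nN+1)(N+1)\le\Lambda^{2n+2}.$$

*Bit operations.* Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme exponents. In Lemma 1(b), take $Y_j=\kappa/\gamma_{\min}$ if $\ell_j=0$. Otherwise, take a positive rational lower approximation of $\ln(u_j/\ell_j)$ with error at most $2^{-\kappa}/\gamma_{\max}$. All interval endpoints can then be computed with polynomial length.

The scaled coefficients of $F_i$ can be computed to $k$ binary places in time polynomial in $k$ and $\mathcal L$. To do so, compute the logarithms of the nonzero summands of $M_i$, subtract the largest, exponentiate and normalize. The Taylor coefficients can also be computed in such time, since they are needed only when $\gamma c\le2\kappa$. Replace the coefficients of each $p_i$ by dyadic numbers of no larger magnitude, with total error at most $\theta/2$. The result is still a cover. The coefficients of the $G_j$, written over a common denominator, have length $(\Lambda\mathcal L)^{O(1)}$.

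The matrices of multiplication by the $z_j$ consist of remainders of monomials of degree at most $(n+1)D$. To compute one, apply a substitution from (6) to every reducible monomial, and repeat. Each round lowers the largest degree of a reducible monomial and adds $(\Lambda\mathcal L)^{O(1)}$ bits. There are at most $(n+1)D$ rounds, involving $\Lambda^{O(n)}$ monomials.

Each row of a relaxation is obtained by evaluating an expression of degree at most $bN$ in these matrices, using $\Lambda^{O(n)}$ matrix operations. Every relaxation therefore has length, and construction time, $\Lambda^{O(n)}\mathcal L^{O(1)}$. Linear programs can be solved in polynomial time (Khachiyan, 1979), and all remaining tests involve only rational numbers. □

REMARK 3. An absolute tolerance $\varepsilon'<\max_iM_i$ is obtained by taking $\varepsilon=\varepsilon'/\max_iM_i$. The magnitudes $M_i$ then enter the node bound only through their logarithms.

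## 4. Illustrative examples

The first two examples show that, without the stationarity equations, neither a better rectangular branching rule nor a higher fixed order of relaxation gives such bounds.

**Example 1 (ordinary RLT).** For $n\ge2$, minimize

$$\phi_0(x)=\Big(x_n-\frac{x_1+\dots+x_{n-1}}{n-1}\Big)^2\quad\text{over }[0,1]^n.$$

The optimal value is $0$ and $M_0=4$. Bound each box by the ordinary RLT relaxation, using all products of at most $r$ bound factors, where $r\ge2$ is even. The relaxation of Sherali (1998) is the case $r=2$. At termination, every leaf must have a bound of at least $-4\varepsilon$.

Let $x$ be a minimizer in a leaf, let $j<n$, and let $d$ be the distance from $x_j$ to the nearer endpoint of its edge. Let $y^1,\dots,y^r$ consist of $r/2$ copies of each of the points $x\pm de_j$, where $e_j$ is the $j$-th unit vector. Polarization gives a linear functional $E$ on polynomials of degree at most $r$ such that, for affine $f_1,\dots,f_r$,

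$$E(f_1\cdots f_r)=\frac1{r!}\sum_\pi\prod_{k=1}^rf_k(y^{\pi(k)}),$$

where $\pi$ runs over all permutations. Since all $y^k$ lie in the leaf, $E$ is feasible for the relaxation. Its value is $E(\phi_0)=-d^2/\{(n-1)^2(r-1)\}$. Hence $d\le2(n-1)\sqrt{r\varepsilon}$.

The minimizers in one leaf thus project onto a set of volume at most $\{4(n-1)\sqrt{r\varepsilon}\}^{n-1}$ in the first $n-1$ coordinates. Together, these projections cover $[0,1]^{n-1}$. Every rectangular branching rule therefore needs at least

$$\{16(n-1)^2r\varepsilon\}^{-(n-1)/2}$$

leaves, and none terminates for $\varepsilon=0$. On this instance, Theorem 1 with the cover of Lemma 1(a) gives $O(\log(1/\varepsilon))$ nodes under Rule (A), and a bounded number under Rule (C).

**Example 2 (RLT with semidefinite constraints).** The Motzkin form $Q(a,b,c)=a^4b^2+a^2b^4+c^6-3a^2b^2c^2$ is nonnegative but is not a sum of squares. Minimize $\phi_0(x)=Q(x_1-x_4,x_2-x_4,x_3-x_4)$ over $[0,1]^4$. Fix an even $r\ge6$. Let the relaxation impose nonnegativity on the linearization of every square times a product of bound factors, up to total degree $r$. We use a familiar scaling argument (compare Scheiderer, 2000).

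The cone of sums of squares of degree at most $r$ is closed and does not contain $\phi_0$. Take a separating functional, add a small multiple of a Gaussian expectation, and normalize. This gives a functional $E$ that is positive on nonzero squares, with $E(1)=1$ and $E(\phi_0)<0$.

Let $\bar x=(s,s,s,s)$ lie in a box, at distance $d>0$ from its boundary. Under the substitution $x=\bar x+\sigma dy$, each bound factor becomes a positive multiple of $1+\sigma'y_j$ with $|\sigma'|\le\sigma$. By strict positivity and continuity, there is a $\sigma>0$, depending only on $r$ and $E$, for which $g\mapsto E(g(\bar x+\sigma dy))$ is feasible. Its value is $(\sigma d)^6E(\phi_0)$.

In a leaf we must therefore have $d=O(\varepsilon^{1/6})$, so $s$ lies within $O(\varepsilon^{1/6})$ of one of the eight endpoints. Covering the diagonal takes at least a constant times $\varepsilon^{-1/6}$ leaves.

**Example 3 (dependence on $n$).** This is a routine encoding of the clique problem. Given a graph on $\{1,\dots,h\}$ with $h\ge2$, minimize $x_1$ over $[1,h]^n$ subject to

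$$(x_j-k-\tfrac12)^2\ge\tfrac14\quad\text{for all } j \text{ and } k=1,\dots,h-1,$$

$$(x_i-k)^2+(x_j-k')^2\ge1\quad\text{for } i<j \text{ and } k,k' \text{ equal or nonadjacent}.$$

A clique of size $n$ gives a feasible point. Conversely, all $M_i\le9h^2$. For $\varepsilon=1/(900h^2)$, an $\varepsilon$-optimal point violates no constraint by more than $0.01$. Its coordinates are then within $0.011$ of integers, and these integers form a clique of size $n$.

Under the Exponential Time Hypothesis, cliques of size $n$ cannot be detected in time $f(n)h^{o(n)}$ for any computable $f$ (Chen et al., 2006). Under that hypothesis, the exponent $O(n)$ in the running time of Theorem 2 cannot be replaced by $o(n)$ for any algorithm.

## 5. Summary and extensions

Linearizing modulo the stationarity equations confines all feasible relaxations to boxes that contain one of boundedly many points. For rational exponents and in exact arithmetic, this gives a bounded number of active nodes, geometric convergence under bisection, and exact finite termination under Rule (C). For a positive scaled tolerance, a piecewise approximation also removes the dependence on the exponents and gives polynomial time in fixed dimension.

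These are worst-case results, and we make no claim about practical speed. The relaxations are much larger than the original ones. Zero tolerance requires the symbolic work of Step III, and Rule (C) requires eigenvalues. For $\varepsilon>0$, the returned point may violate the constraints within the tolerance.

For $\varepsilon>0$, the proof of Theorem 1 uses only the cover, continuity, and $|F_i|\le1$. It therefore applies to any other class of functions for which covers are available. Two questions remain. One is whether a few of the constraints (13), generated as cuts, give most of the benefit in practice. The other is whether a single RLT scheme can have a node bound free of both the tolerance and the exponents.
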